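\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ms}{\mathcal M^*}
\newcommand{\Oh}{\mathcal O}
\newcommand{\flow}{f_{\mathrm{low}}}
\newcommand{\kw}{\kappa_\omega}

\begin{document}
\title{Finite termination and sharp iteration complexity\\ of the branch-and-filter method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

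\begin{abstract}
We determine the worst-case number of outer iterations of Dimou's branch-and-filter method. For mixed-integer linear programs, the method is known to converge asymptotically and, with its recovery step, to certify an $\eps$-optimal solution in $\Oh(\eps^{-1})$ iterations. We show that the true worst case is $\Theta(\log(1/\eps))$ on every feasible instance with a positive integrality gap, and that the incumbent is exactly optimal after a number of iterations independent of $\eps$. With plain variable branching the method terminates at tolerance zero, even if the integer variables are unbounded. For a sufficiently steep filter this takes $\Oh(\log(2n\Delta\|c\|_1))$ iterations, where $\Delta$ is the largest subdeterminant. This order is best possible, and a filter of fixed slope can take exponentially many iterations. The analysis extends to nonlinear problems. For convex ones, an explicit integral gives the worst-case count on each instance, up to an additive constant and factors that depend only on the parameters of the algorithm.
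\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the mixed-integer program
\begin{equation}\label{eq:mip}
 \inf\left\{c^\top x:\ x\in P,\ x\in\Z^p\times\R^q\right\},
\end{equation}
where $p\ge1$, $q\ge 0$, $n:=p+q$ and $P\subseteq\R^n$ is closed. The principal case is mixed-integer linear programming (MILP), in which $P=\{x:Ax\le b\}$ and the data are rational. Branch-and-bound \cite{LD} solves such problems when the integer variables are bounded, but it may run forever otherwise.

Dimou \cite{Dimou} recently proposed the \emph{branch-and-filter} (BF) method, a tree search for MILP that accepts nodes by two devices from nonlinear programming. A filter \cite{FL,CF} drives the integrality violation to zero, and a funnel \cite{GT} ties accepted points to the global lower bound. A restoration oracle is called when no node solution is acceptable. The main theorem of that paper \cite[Theorem 3.6]{Dimou} says that a run either stops with a correct answer, or produces an infinite sequence that approaches the feasible set and whose values tend to the optimum. With a linear funnel, a rounding step called recovery, and a bound on the objective coordinate $g$ of the filter, an $\eps$-optimal solution is certified in $\Oh(\eps^{-1})$ outer iterations \cite[Theorem 4.2]{Dimou}. Dimou also notes that a different filter, built on the objective itself, admits the bound $\Oh(\log(1/\eps))$. An analytical comparison of the two filters and the extension to convex problems are left open there. We know of no later improvement and of no lower bound.

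Our goal is to replace these guarantees by sharp ones without changing the algorithm. We let $P$ be any sum of a compact set and a rational polyhedral cone, which covers MILP as well as nonlinear problems with compact relaxations. First, we show that convergence is finite in the integer variables (Theorem \ref{th:main}). All but a bounded number of the admitted points round to an \emph{optimal} integer assignment, and infeasible problems are recognized within a bounded number of iterations.

Second, we find the complexity of (BF) on each convex instance with a positive integrality gap (Theorem \ref{th:sharp}). Let $D$ be that gap, and let $\eta(s)$ be the least integrality violation of a point of $P$ that undercuts the optimal value by at least $s$. For filter parameters $\beta$ and $\gamma$, the worst-case number of outer iterations has the order of
\[
 \frac1\gamma\int_\eps^D\frac{ds}{\eta(s)}+\frac{\log(1/\eta(\eps))}{\log(1/\beta)} .
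\]
For MILP this is $\Theta(\log(1/\eps))$, an exponential improvement on $\Oh(\eps^{-1})$. In general it is logarithmic exactly when the value function of the continuous subproblem has a subgradient at every optimal assignment.

Third, for MILP we remove the tolerance altogether (Theorems \ref{th:milp} and \ref{th:exact}). With plain variable branching and recovery, every run stops with an exact answer, after a number of iterations bounded independently of the integral right-hand side $b$. No bound on $g$ or on the variables is assumed. For a suitable $\gamma$ this number is logarithmic in $n$, $\|c\|_1$ and the subdeterminants of $A$, hence polynomial in the input length. Examples show that the logarithm is necessary, and that for fixed $\gamma$ the two filters are exponentially far apart.

Several ingredients have precedents. The invariants in Lemma \ref{lem:inv} and the counting by geometric strips in Lemma \ref{lem:strip} are Dimou's. The reduction to a compact set by integral translations goes back to Meyer \cite{Meyer}. Tamm and Kronqvist \cite[Lemma 5]{TK} show that a variant of outer approximation reaches an optimal assignment when there are finitely many assignments, without a bound on the number of steps. Error bounds for rounding appear in \cite{Stein,Dimou}, and our explicit constants come from Cook et al.\ \cite{CGST}. Instance-dependent integrals are known to describe the cost of certified Lipschitz optimization \cite{HJL,BCG,Zhao}, in a different model. As in \cite{Dimou}, we count outer iterations, uniformly over all valid answers of the oracle. Bit complexity is a separate question, for which Luo \cite{Luo} gives an algorithm that is singly exponential in $p$.

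Section \ref{sec:algorithm} recalls the method. Section \ref{sec:theory} proves the convergence theorem, and Section \ref{sec:complexity} the matching complexity bounds. Section \ref{sec:milp} treats exact termination for MILP, and Section \ref{sec:discussion} lists some remaining questions.

\section{Algorithm overview}\label{sec:algorithm}

The method described in this section is that of \cite[Algorithms 1--3]{Dimou}, stated for a general set $P$.

\subsection{Notation}

We write $f(x):=c^\top x$, $x=(z,y)\in\R^p\times\R^q$, $X:=P\cap(\Z^p\times\R^q)$ and $\flow:=\inf_Pf$. The optimal value of \eqref{eq:mip} is $z^*$, with $z^*=+\infty$ if $X=\varnothing$. The set of optimal solutions is $X^*$, and its projection $\Ms\subseteq\Z^p$ is the set of \emph{optimal assignments}. Distances and unmarked norms refer to the maximum norm, and $[\cdot]_+$ is the positive part. The \emph{integrality violation} and the \emph{value function} are
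\[
 h(x):=\dist(z,\Z^p)\in[0,1/2],\qquad v(z):=\inf\{f(z,y):(z,y)\in P\},
\]
where $\inf\varnothing=+\infty$. Note that $h$ is $1$-Lipschitz. By $m(x)$ we denote an integer vector nearest to $z$, which is unique if $h(x)<1/2$.

\subsection{Branching and incumbent update}

A node $N$ carries a relaxation $P(N)$, which is the intersection of $P$ with a polyhedron, and the set $X(N):=X\cap P(N)$. For each open node the algorithm stores a minimizer $x_N$ of $f$ on $P(N)$. The \emph{lower bound} $\ell$ is the least value $f(x_N)$ over the open nodes, or $+\infty$ if there are none. The \emph{incumbent} $U$ is the value of the best stored feasible point, initially $+\infty$. To \emph{update the incumbent at} $m\in\Z^p$ is to set $U\gets\min\{U,v(m)\}$ and store a corresponding point.

A \emph{branch action} replaces a node $Z$ by children $N_1,\dots,N_s$, $s\ge1$, with $P(N_j)\subseteq P(Z)$ and $X(Z)=\bigcup_jX(N_j)$. \emph{Variable branching} at a point $(\bar z,\bar y)\in P(Z)$ is the split into $z_i\le\lfloor\bar z_i\rfloor$ and $z_i\ge\lceil\bar z_i\rceil$, for some $i$ with $\bar z_i\notin\Z$.

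\subsection{The filter and funnel mechanisms}

The parameters are $\beta\in(0,1)$, $\gamma>0$, $\delta>0$, and a continuous nondecreasing function $\omega:[0,1/2]\to[0,\infty)$ with $\omega(0)=0$. Put
\[
 g(x,U):=\begin{cases}[\flow+\delta-f(x)]_+&\text{if }U=+\infty,\\ U-f(x)&\text{if }U<+\infty.\end{cases}
\]
The \emph{filter} is a finite set of pairs $(h',g')$. A point $x$ in the relaxation of an open node is \emph{admissible} if $f(x)\le U$ and
\begin{align}
 &h(x)\le\beta h'\quad\text{or}\quad g(x,U)\le g'-\gamma h(x)\qquad\text{for each pair $(h',g')$ in the filter},\label{eq:filter}\\
 &f(x)-\ell\le\omega(h(x)).\label{eq:funnel}
\end{align}
In \cite{Dimou} the slope $\gamma$ lies in $(0,1)$. This is a choice of units, since multiplying $c$, $\gamma$, $\delta$, $\omega$ and the tolerance $\eps$ below by one positive number changes no decision of the algorithm. We therefore allow every $\gamma>0$.

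\subsection{The restoration phase}

Called on an open node $N$, the restoration oracle gives one of three answers.
\begin{description}
\item[(OR1)] No point of $X(N)$ has value below $U$. The node is closed.
\item[(OR2)] A minimizer $(z,y)$ of $f$ on $X(N)$, with value below $U$. The incumbent is updated at $z$ and the node is closed.
\item[(OR3)] An admissible point $x\in P(N)\setminus X$. The node is replaced by a node $Z$ with $x\in P(Z)\subseteq P(N)$ that retains all points of $X(N)$ of value below $U$. The choice $Z=N$ is allowed.
\end{description}

\subsection{The branch-and-filter algorithm}

The method computes $x_0\in\argmin_Pf$, and stops if $P=\varnothing$ or $x_0\in X$. We disregard these two trivial cases. It then admits $x_0$, opens the root $Z_0$, and starts the filter with the pair $(h(x_0),\delta)$. Outer iteration $k=1,2,\dots$ has the following steps.
\begin{enumerate}
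\item Branch $Z_{k-1}$ and solve the relaxations of its children. Close the empty children. If a child has $x_N\in X$, update the incumbent at its integer part and close it. Close all nodes with $f(x_N)\ge U$.
\item If $U\le\ell$, stop and return the incumbent, or report infeasibility if $U=+\infty$.
\item If $x_N$ is admissible for some open node $N$, choose such a node and set $(x_k,Z_k):=(x_N,N)$. Otherwise call the oracle on open nodes, repeating Step 2 after each closure, until (OR3) supplies $(x_k,Z_k):=(x,Z)$.
\item Admit $x_k$: delete the filter pairs that are coordinatewise at least $(h(x_k),g(x_k,U))$, and insert this pair.
\item (\emph{Recovery}.) Update the incumbent at $m(x_k)$. If now $U-\ell_k\le\eps$, stop and return the incumbent.
\end{enumerate}
Here and below, $\ell_k$ and $U_k$ are the values of $\ell$ and $U$ against which $x_k$ was tested, with $\ell_0=\flow$ and $U_0=+\infty$. These indices are shifted by one from \cite{Dimou}. Step 5 is optional. In a run \emph{with recovery} and tolerance $\eps\ge0$, it is applied to every admitted point, including $x_0$.

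We abbreviate $f_k:=f(x_k)$, $h_k:=h(x_k)$, $g_k:=g(x_k,U_k)\ge0$ and $U_k^+:=\min\{U_k,v(m(x_k))\}$. Let $T\le\infty$ be the number of outer iterations that a run begins. The points $x_k$ with $0\le k<T$ are then all admitted, and none of them stops the run in Step 5.

\section{Global convergence and optimality}\label{sec:theory}

The following hypotheses are in force in all our results.
\begin{description}
\item[(A1)] $P=K+R$, where $K$ is compact and $R$ is a rational polyhedral cone, and $f$ is bounded below on $P$.
\item[(A2)] Branch actions are as in Section \ref{sec:algorithm}, and each feasible continuous subproblem that occurs is solved to a global minimizer.
\item[(A3)] Each oracle call ends with one of (OR1)--(OR3).
\end{description}
A rational polyhedron is the sum of a polytope and a rational cone, so for MILP these are the assumptions (F1)--(F3) of \cite{Dimou}. Taking $R=\{0\}$ gives all problems with a compact relaxation, convex or not.

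For a given run we put $\kappa_g:=\sup_kg_k$. This number is always finite. It equals $\delta$ if no incumbent is found, and is otherwise at most $\max\{\delta,U'-\flow\}$, where $U'$ is the first finite incumbent. Assumption (F4) of \cite{Dimou} asks for a bound on $\kappa_g$ that does not depend on the run. In our estimates $\kappa_g$ enters only through an additive term that is independent of $\eps$.

We begin with the invariants of \cite[Lemmas 3.1--3.4]{Dimou}, whose proofs do not need $P$ to be a polyhedron.

\begin{lemma}\label{lem:inv}
Every run has the following properties.
\begin{enumerate}
\item[(a)] If $i<j$, then $h_j\le\beta h_i$ or $g_j\le g_i-\gamma h_j$.
\item[(b)] The sequence $\ell_k$ is nondecreasing, $\ell_k\le z^*$, and $\ell_k\le f_k\le\ell_k+\omega(h_k)$.
\item[(c)] At a stop in Step 2 we have $U=z^*$, and at a stop in Step 5 we have $U-z^*\le\eps$.
\end{enumerate}
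\end{lemma}

\begin{proof}
A pair leaves the filter only in favor of a pair that is coordinatewise no larger. So $x_j$ passes \eqref{eq:filter} against some $(h',g')\le(h_i,g_i)$, which gives (a).

Branching, closure and replacement all preserve the property that each $x\in X$ with $f(x)<U$ lies in an open node. Hence $\min\{U,\ell\}\le z^*\le U$ after each of these operations. An admitted point lies in an open relaxation, so $\ell_k\le f_k\le U_k$, and therefore $\ell_k\le z^*$. The union of the open relaxations never grows, so $\ell_k$ is nondecreasing. With \eqref{eq:funnel} this proves (b) and (c).
\end{proof}

Each outer iteration is finite, because every answer other than (OR3) closes one of finitely many open nodes. The next lemma isolates the counting argument in the proof of \cite[Theorem 4.2]{Dimou}. We call an interval $[t,t/\beta)$ with $t>0$ a \emph{strip}.

\begin{lemma}\label{lem:strip}
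Suppose that, for all $k$ in some set of indices, $h_k\in[t,t/\beta)$ and $g_k$ lies in a fixed interval of length $G$. Then the set has at most $1+G/(\gamma t)$ elements. Consequently, for $0<\chi\le1/2$, the number of indices with $h_k\ge\chi$ is at most
\begin{equation}\label{eq:B}
 B(\chi):=1+\frac{\log(1/(2\chi))}{\log(1/\beta)}+\frac{\kappa_g}{\gamma(1-\beta)\chi}.
\end{equation}
\end{lemma}

\begin{proof}
For $i<j$ in the set we have $h_j\ge t>\beta h_i$, so $g_j\le g_i-\gamma t$ by Lemma \ref{lem:inv}(a). This proves the first claim. The strips with $t=\chi\beta^{-l}$, for the integers $0\le l\le\log(1/(2\chi))/\log(1/\beta)$, cover $[\chi,1/2]$. Summing the first claim over them with $G=\kappa_g$ gives \eqref{eq:B}.
\end{proof}

Next we show that nearly integral points of nearly optimal value lie near $X^*$, even when $P$ is unbounded. Following Meyer \cite{Meyer}, choose integral generators $r_1,\dots,r_d$ of $R$ and put
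\[
 \Lambda:=\Big\{\sum_j n_jr_j:\ n_j\in\Z,\ n_j\ge0\Big\},\qquad K_0:=K+\sum_j[0,1]\,r_j .
\]
Then $K_0$ is a compact subset of $P$, and
\begin{equation}\label{eq:decomp}
 P=K_0+\Lambda,\qquad h(u+w)=h(u),\qquad f(w)\ge0\qquad(u\in K_0,\ w\in\Lambda).
\end{equation}
Since every $f(r_j)$ is nonnegative, $f(\Lambda)$ has only finitely many elements below any given level.

\begin{lemma}\label{lem:round}
There is $\mu\in(0,1/2]$, depending only on the problem and on $\omega$, such that the following hold.
\begin{enumerate}
\item[(a)] If $X=\varnothing$, then $h\ge\mu$ on $P$.
\item[(b)] If $X\ne\varnothing$, then $X^*\neq\varnothing$ and each finite value $v(m)$, $m\in\Z^p$, is attained. Every sequence $x^j\in P$ with $h(x^j)\to0$ and $\limsup f(x^j)\le z^*$ satisfies $\dist(x^j,X^*)\to0$.
\item[(c)] If $X\ne\varnothing$, $x\in P$, $h(x)<\mu$ and $f(x)\le z^*+\omega(h(x))$, then $m(x)\in\Ms$.
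\end{enumerate}
\end{lemma}

\begin{proof}
If $X=\varnothing$, then $h$ has a positive minimum on $K_0$, and (a) follows from \eqref{eq:decomp}.

Let $X\ne\varnothing$, take a sequence as in (b), and write $x^j=u^j+w^j$ by \eqref{eq:decomp}. The values $f(w^j)$ are bounded above, so they form a finite set. Every subsequence thus has a further subsequence along which $f(w^j)$ is constant and $u^j$ converges to some $u\in K_0$. Then $h(u)=0$, so $u+w^j\in X$, and $f(u+w^j)=\lim f(x^j)\le z^*$. Hence $u+w^j\in X^*$, while $\|x^j-(u+w^j)\|\to0$. This proves $\dist(x^j,X^*)\to0$. Applied to a minimizing sequence in $X$, it also gives $X^*\ne\varnothing$.

Now apply the same extraction to a minimizing sequence for a finite $v(m)$. The integer part of $u^j$ is eventually that of $u$, so $u+w^j$ attains $v(m)$ for large $j$.

If (c) failed for every $\mu$, there would be a sequence as in (b) with $m(x^j)\notin\Ms$ for all $j$. But $\dist(x^j,X^*)<1/2$ implies $m(x^j)\in\Ms$.
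\end{proof}

We can now strengthen and extend \cite[Theorem 3.6]{Dimou}.

\begin{theorem}\label{th:main}
Suppose that (A1)--(A3) hold, and consider any run of (BF), with or without recovery.
\begin{enumerate}
\item If $X=\varnothing$, the run reports infeasibility after at most $B(\mu)$ outer iterations, where $\kappa_g=\delta$.
\item If $X\ne\varnothing$, then $m(x_k)$ is an optimal assignment for all but at most $B(\mu)$ indices $k$. With recovery, the incumbent is an exact optimal solution at the end of every iteration $k\ge B(\mu)$.
\item If the run is infinite, then $h_k\to0$, $f_k\to z^*$, $\ell_k\to z^*$ and $\dist(x_k,X^*)\to0$.
\item If $\Ms$ is finite and each $Z_k$ is split by variable branching at $x_k$, the run is finite.
\end{enumerate}
\end{theorem}

\begin{proof}
If $X=\varnothing$, every admitted point has $h_k\ge\mu$. Lemma \ref{lem:strip} gives $T\le B(\mu)$, and the run stops with $U=+\infty$. This is part 1.

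Let $X\ne\varnothing$. By Lemma \ref{lem:inv}(b),
\begin{equation}\label{eq:upper}
 f_k\le z^*+\omega(h_k).
\end{equation}
Lemma \ref{lem:round}(c) therefore gives $m(x_k)\in\Ms$ whenever $h_k<\mu$, and at most $B(\mu)$ indices violate this inequality. Recovery at such a point sets $U=z^*$. This proves part 2.

In an infinite run $X\neq\varnothing$ by part 1, and $h_k\to0$ by Lemma \ref{lem:strip}. Then \eqref{eq:upper} and Lemma \ref{lem:round}(b) give $\dist(x_k,X^*)\to0$. Hence $f_k\to z^*$, and $\ell_k\to z^*$ by Lemma \ref{lem:inv}(b).

Finally, suppose that a run as in part 4 is infinite. By part 2 the $z$-parts of the points $x_k$ are bounded, so only finitely many different splits are used. A split used at a node cannot be used at any descendant, since the descendants contain no point strictly between its two bounds. The binary search tree thus has bounded depth and is finite, a contradiction.
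\end{proof}

\begin{remark}
The rationality of $R$ cannot be dropped. For $p=2$, $q=0$, $c=0$ and $P=\{z:z_2=\sqrt2z_1,\ z_1\ge1\}$, we have $X=\varnothing$ and $\inf_Ph=0$. Trivial branch actions and node solutions with $h_k\le\beta h_{k-1}$ give an infinite run.
\end{remark}

\section{Iteration complexity}\label{sec:complexity}

By Theorem \ref{th:main}, only the certificate depends on $\eps$. We now determine its cost. In this section all runs use recovery, $X\ne\varnothing$, and we add two hypotheses.
\begin{description}
\item[(A4)] $P$ is convex.
\item[(A5)] There is $\kw>0$ such that $\omega(t)\le\kw t$ for all $t$.
\end{description}
Both hold in the setting of \cite[Theorem 4.2]{Dimou}. Let $D:=z^*-\flow$ be the integrality gap. If $D=0$, the first point with $h_k<\mu$ stops the run, so $T\le B(\mu)$ for every $\eps\ge0$. For the rest of the section we assume $D>0$.

\begin{definition}
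The \emph{violation profile} of \eqref{eq:mip} is
\begin{equation}\label{eq:eta}
 \eta(s):=\inf\{h(x):\ x\in P,\ f(x)\le z^*-s\},\qquad0\le s\le D.
\end{equation}
For $0<\eps\le D$ we set
\[
 I(\eps):=\int_\eps^D\frac{ds}{\eta(s)},\qquad
 \Phi(\eps):=\frac{I(\eps)}\gamma+\frac{\log(1/\eta(\eps))}{\log(1/\beta)} .
\]
\end{definition}

\begin{lemma}\label{lem:eta}
The infimum in \eqref{eq:eta} is attained at a point $x(s)\in K_0$. The function $\eta$ is nondecreasing, vanishes only at $0$, and is Lipschitz on $[0,D/2]$ with constant $L:=2\diam(K_0)/D$. Moreover, there is $s_0\in(0,D/2]$ such that $f(x(s))=z^*-s$ and $m(x(s))\in\Ms$ for $0<s\le s_0$.
\end{lemma}

\begin{proof}
By \eqref{eq:decomp} we may restrict \eqref{eq:eta} to the compact set $K_0$, which contains a point $\bar x$ with $f(\bar x)=\flow$. So the infimum is attained, and it is positive for $s>0$ because no point of $X$ has value below $z^*$. Monotonicity is clear, and $\eta(0)=0$ since $X^*\ne\varnothing$.

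Let $0\le s<s'\le D/2$ and $\tau:=(s'-s)/(D-s)\le2(s'-s)/D$. The point $x':=(1-\tau)x(s)+\tau\bar x$ lies in $P$ and satisfies
\[
 f(x')\le z^*-s',\qquad h(x')\le\eta(s)+\tau\diam(K_0).
\]
Thus $\eta(s')\le\eta(s)+L(s'-s)$.

Choose $s_0\in(0,D/2]$ with $\eta(s_0)<\mu$, and let $0<s\le s_0$. Lemma \ref{lem:round}(c) gives an optimal solution $x^*$ with integer part $m(x(s))$. If $f(x(s))<z^*-s$, a short step from $x(s)$ towards $x^*$ would keep this inequality and reduce $h$. This contradicts the choice of $x(s)$.
\end{proof}

The main result of this section says that $\Phi(\eps)$ is the worst-case count on the given instance. The reason is that $g_k=z^*-f_k$ once the incumbent is optimal. The two filter coordinates are then coupled by $h_k\ge\eta(g_k)$.

\begin{theorem}\label{th:sharp}
Suppose that (A1)--(A5) hold, $X\ne\varnothing$ and $D>0$. Put
\[
 \theta:=\max\Big\{\frac1{\beta(1-\beta)},\ 1+\frac{\kw}{\beta\gamma}\Big\}.
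\]
There is a constant $C_0$, depending only on the problem and the parameters $\beta,\gamma,\delta,\omega,\kw$, such that the following hold for every tolerance $\eps\in(0,D/2]$.
\begin{enumerate}
\item Every run with recovery returns an $\eps$-optimal solution, and
\[
 T\le\theta\,\Phi(\eps)+B(\mu)+C_0 .
\]
\item Some run with recovery has $\kappa_g\le C_0$, never calls the oracle, and satisfies
\[
 T\ge\tfrac12\Phi(\eps)-C_0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $\mathcal S$ consist of the indices $k<T$ with $h_k<\mu$, except the first such index. By Lemma \ref{lem:strip},
\begin{equation}\label{eq:split}
 T\le B(\mu)+1+|\mathcal S|.
\end{equation}
Let $k\in\mathcal S$. Recovery at the excluded index has made the incumbent optimal, so $g_k=z^*-f_k\in[0,D]$. The definition of $\eta$, the failure of the test in Step 5, and \eqref{eq:funnel} give
\begin{equation}\label{eq:couple}
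 \eta(g_k)\le h_k,\qquad \eps<z^*-\ell_k\le g_k+\kw h_k .
\end{equation}
If $g_k\ge\eps$, then $\eta(\eps)\le h_k$. Otherwise Lemma \ref{lem:eta} and \eqref{eq:couple} give $\eta(\eps)\le\eta(g_k)+L(\eps-g_k)\le(1+L\kw)h_k$. In both cases
\begin{equation}\label{eq:chi}
 h_k\ge\chi:=\frac{\eta(\eps)}{1+L\kw}.
\end{equation}
So $h_k$ lies in one of the strips $[t_l,t_l/\beta)$, where $t_l:=\chi\beta^{-l}$ and $0\le l\le\bar l:=\lfloor\log(1/\chi)/\log(1/\beta)\rfloor$.

Define $J_l:=\{s\in[\eps,D]:\eta(s)<t_l/\beta\}$. This set is empty or an interval with left endpoint $\eps$; let $|J_l|$ be its length. Suppose that $k\in\mathcal S$ and $h_k$ lies in strip $l$. By \eqref{eq:couple} we have $g_k>\eps-\kw t_l/\beta$, and either $g_k<\eps$ or $g_k\in J_l$. Thus $g_k$ lies in a fixed interval of length $\kw t_l/\beta+|J_l|$, and Lemma \ref{lem:strip} yields
\begin{equation}\label{eq:S}
 |\mathcal S|\le\Big(1+\frac{\kw}{\beta\gamma}\Big)(\bar l+1)+\frac1\gamma\sum_{l=0}^{\bar l}\frac{|J_l|}{t_l}.
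\end{equation}
Exchanging sum and integral and summing a geometric series, we find
\[
 \sum_{l=0}^{\bar l}\frac{|J_l|}{t_l}\le\int_\eps^D\sum_{l\ge0:\ t_l>\beta\eta(s)}\frac1{t_l}\,ds\le\frac{I(\eps)}{\beta(1-\beta)} .
\]
With \eqref{eq:split}, \eqref{eq:chi} and \eqref{eq:S}, this gives
\[
 T\le\theta\,\Phi(\eps)+B(\mu)+1+\theta\Big(1+\frac{\log(1+L\kw)}{\log(1/\beta)}\Big).
\]
The output is $\eps$-optimal by Lemma \ref{lem:inv}(c).

\emph{Lower bound.} Fix a root solution $x_0$. Since $D>0$, we have $h_0>0$. Choose $0<s_2<s_1\le s_0$ with $\eta(s_1)\le\beta h_0$ and $\eta(s_2)\le\beta\eta(s_1)$. For all $k\ge2$, define $s_{k+1}\in(0,s_k)$ by one fixed rule out of
\[
 \text{(R1)}\quad s_{k+1}+\gamma\eta(s_{k+1})=s_k,\qquad\qquad
 \text{(R2)}\quad \eta(s_{k+1})=\beta\eta(s_k).
\]
Both equations are solvable by the intermediate value theorem.

Each rule defines a run with a single open node. In iteration $k$, the branch action creates one child, with relaxation $\{x\in P:f(x)\ge z^*-s_k\}$. This is valid because $f\ge z^*$ on $X$ and $s_k$ decreases. By Lemma \ref{lem:eta}, $x_k:=x(s_k)$ minimizes $f$ on this relaxation, and we take it as the node solution. Then
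\[
 h_k=\eta(s_k)>0,\qquad f_k=\ell_k=z^*-s_k<U_k .
\]
So the node stays open, Step 2 does not stop the run, and \eqref{eq:funnel} holds.

We check \eqref{eq:filter} against each earlier index $i<k$. For $i\in\{0,1\}$ we have $h_k\le\eta(s_{i+1})\le\beta h_i$. Under (R2), $h_k\le\beta h_i$ also holds for $i\ge2$. Under (R1), note that recovery at $x_1$ sets $U=z^*$, so $g_j=s_j$ for $j\ge2$. For $2\le i<k$ this gives
\[
 g_k+\gamma h_k=s_{k-1}\le s_i=g_i .
\]
Hence $x_k$ is admitted without restoration. Also $\kappa_g\le\max\{\delta,g_1,s_2\}$, which does not depend on $\eps$.

The gap tested in Step 5 is at least $D$ for $k=0$ and equals $s_k$ for $k\ge1$. Let $\eps<s_2$. Then $T$, which is finite by part 1, is the first index with $s_T\le\eps$. Under (R1), monotonicity of $\eta$ gives $\int_{s_{k+1}}^{s_k}ds/\eta(s)\le\gamma$ for $k\ge 2$, and so
\[
 I(\eps)\le I(s_T)\le I(s_2)+\gamma(T-2).
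\]
Under (R2) we have $\beta^{T-2}\eta(s_2)=\eta(s_T)\le\eta(\eps)$. Adding the two resulting lower bounds on $T$, we see that the longer of the two runs has $T\ge\frac12(\Phi(\eps)-\Phi(s_2))$. For $\eps\ge s_2$ this inequality is trivial, since $\Phi$ is nonincreasing.
\end{proof}

Fix any bound on $\kappa_g$ that is at least $C_0$, as in (F4) of \cite{Dimou}. The largest value of $T$ over the runs that obey this bound is then $\Theta(\Phi(\eps))$ as $\eps\to0$. We call it the worst-case count, and we can say exactly when it is logarithmic.

\begin{corollary}\label{cor:log}
Under the hypotheses of Theorem \ref{th:sharp}, the worst-case count is $\Theta(\log(1/\eps))$ if $v$ has a subgradient at every $m\in\Ms$. Otherwise its ratio to $\log(1/\eps)$ tends to infinity. The first case holds for every MILP.
\end{corollary}

\begin{proof}
Lemma \ref{lem:eta} gives $\eta(s)\le Ls$ for small $s$, so $\Phi(\eps)=\Omega(\log(1/\eps))$. Suppose that $v$ has a subgradient $\lambda_m$ at each $m\in\Ms$. For $0<s\le s_0$ and $m=m(x(s))$ we get
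\[
 z^*-s=f(x(s))\ge z^*-\|\lambda_m\|_1\,\eta(s).
\]
Only finitely many $m$ occur, because $x(s)\in K_0$. Hence $\eta(s)\ge s/\sigma$ for a constant $\sigma>0$, and $\Phi(\eps)=\Oh(\log(1/\eps))$.

Suppose instead that $v$ has no subgradient at some $m\in\Ms$. A convex function that is finite but not subdifferentiable at a point has directional derivative $-\infty$ there in some direction \cite[Theorem 23.3]{Rock}. So for every $\sigma>0$ there is $x=(z,y)\in P$ with $z^*-f(x)>\sigma\|z-m\|$. The segment from an optimal solution $(m,y^*)$ to $x$ shows that $\eta(s)\le s/\sigma$ for all small $s$. Thus $\liminf I(\eps)/\log(1/\eps)\ge\sigma$ for every $\sigma$.

If $P$ is a polyhedron, then $v$ is a proper polyhedral convex function. Such a function has a subgradient wherever it is finite \cite[Theorem 23.10]{Rock}.
\end{proof}

\begin{example}\label{ex:power}
Let $p=q=1$, $r>1$, $f(z,y)=-y$ and $P=\{(z,y):|y|^r\le z\le1/2\}$. Then $X=\{(0,0)\}$ and $\eta(s)=s^r$, so the worst-case count is $\Theta(\eps^{1-r})$. The order $\eps^{-1}$, which no MILP attains, is thus exact for a parabola and is exceeded for $r>2$.
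\end{example}

\begin{remark}\label{rem:f}
Consider the filter that uses $f(x)$ in place of $g(x,U)$ in \eqref{eq:filter}. Dimou \cite[end of Section 4]{Dimou} observes that a strip then contains at most $1+\kw/(\beta\gamma)$ admitted points, because $f_i-f_j\le\kw h_i$ for $i<j$. The proof of \eqref{eq:chi} does not use \eqref{eq:filter}, so this variant needs $\Oh(\log(1/\eta(\eps)))$ iterations. In Example \ref{ex:power} that is $\Oh(\log(1/\eps))$ for every $r$.
\end{remark}

\section{Exact termination for linear problems}\label{sec:milp}

Now let $P=\{x:Ax\le b\}$. After scaling, we may assume that $A$, $b$ and $c$ are integral. Feasibility of \eqref{eq:mip} is not assumed. Let $\Delta\ge1$ bound the absolute values of all subdeterminants of $A$, and put
\[
 C:=n\Delta\max\{1,\|c\|_1\}.
\]
Let $A'x\le b'$ be a feasible system obtained from $Ax\le b$ by adding integral bounds on variables. Its subdeterminants are again at most $\Delta$ in absolute value, and we use three classical facts about it.
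\begin{description}
\item[(C1)] Every $x\in\R^n$ is within distance $n\Delta\|[A'x-b']_+\|$ of a solution. This form of Hoffman's bound \cite{Hoffman} is due to \cite{CGST}; see \cite[Theorem 10.5]{Schrijver} with zero objective.
\item[(C2)] If the system has a mixed-integer solution, then every minimizer of $f$ over the system is within distance $n\Delta$ of a mixed-integer minimizer \cite[Theorem 1 and Remark 1]{CGST}; see also \cite[Theorem 1]{PWW}.
\item[(C3)] By Cramer's rule, a finite minimum of an integral linear function over the system is a fraction with denominator at most $\Delta$. Two distinct fractions of this kind differ by at least $\Delta^{-2}$.
\end{description}

\subsection{An explicit bound for arbitrary branching}

We first give explicit constants for the rounding estimates in the proof of \cite[Theorem 3.6]{Dimou}.

\begin{lemma}\label{lem:lp}
Let $x\in P$ and $m=m(x)$. If $h(x)<1/(p\Delta)$, then $v(m)$ is finite. If $v(m)$ is finite, then $v(m)\le f(x)+Ch(x)$.
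\end{lemma}

\begin{proof}
Choose signs $\xi_i\in\{\pm1\}$ with $\xi_i(z_i-m_i)\ge0$. Minimize $\sum_i\xi_i(z_i'-m_i)$ over the points $(z',y')\in P$ at which all the summands are nonnegative. The minimum lies in $[0,ph(x)]$. If $h(x)<1/(p\Delta)$, it is zero by (C3), so some point of $P$ has $z'=m$. For the second claim, apply (C1) to $x$ and the system $Ax'\le b$, $m\le z'\le m$.
\end{proof}

\begin{theorem}\label{th:milp}
Suppose that (A1)--(A3) and (A5) hold. Every run with recovery and tolerance $\eps\in(0,1)$ satisfies
\begin{equation}\label{eq:milp}
 T\le1+\frac{\log(p\Delta)}{\log(1/\beta)}+\frac{2p\Delta\,\kappa_g}{\gamma(1-\beta)}
 +\Big(2+\frac{C+\kw}{\beta\gamma}\Big)\left\lceil\frac{\log\big((C+\kw)/\eps\big)}{\log(1/\beta)}\right\rceil .
\end{equation}
If $\eps<\Delta^{-2}$, the run returns an exact optimal solution or correctly reports infeasibility.
\end{theorem}

\begin{proof}
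The first three terms equal $B(1/(2p\Delta))$ and account for the indices with $h_k\ge1/(2p\Delta)$. Let $\mathcal S$ be the set of the other indices below $T$. For $i\in\mathcal S$, Lemma \ref{lem:lp} and \eqref{eq:funnel} give
\begin{equation}\label{eq:gap}
 \eps<U_i^+-\ell_i\le f_i+Ch_i-\ell_i\le(C+\kw)h_i .
\end{equation}
So $h_i>\chi:=\eps/(C+\kw)$, and $\lceil\log(1/\chi)/\log(1/\beta)\rceil$ strips cover all these values.

Fix one such strip $[t,t/\beta)$, and let $i$ be the first index of $\mathcal S$ with $h_i$ in it. The incumbent never increases and the lower bound never decreases. Every later index $j$ therefore satisfies
\[
 0\le g_j=U_j-f_j\le U_i^+-\ell_i\le(C+\kw)t/\beta .
\]
By Lemma \ref{lem:strip}, at most $1+(C+\kw)/(\beta\gamma)$ later indices have $h_j$ in the strip. This proves \eqref{eq:milp}.

By Lemma \ref{lem:inv}(c), a stop in Step 2 is exact, and at a stop in Step 5 we have $0\le U-z^*\le\eps$. Both $U$ and $z^*$ are values of $v$ at integer vectors, so (C3) gives $U=z^*$ if $\eps<\Delta^{-2}$.
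\end{proof}

\subsection{Variable branching}

We say that a run uses \emph{plain variable branching} if each $Z_k$ is split by variable branching at $x_k$ and (OR3) always keeps $Z=N$. The choices of variable, node, node solution and oracle answer remain arbitrary. For such runs we need neither a tolerance nor an assumption on $\kappa_g$.

\begin{theorem}\label{th:exact}
Suppose that (A1)--(A3) and (A5) hold. Every run with plain variable branching, recovery and tolerance $\eps=0$ terminates with an exact optimal solution or a correct report of infeasibility. It calls the oracle at most $2T$ times, and $T$ is at most the right-hand side of \eqref{eq:milp} evaluated at
\[
 \eps=\frac1{2\Delta^2},\qquad\kappa_g=\max\{\delta,\ 3C+\kw/2\}.
\]
In particular, with a constant depending only on $\beta$, $\delta$ and $\kw$,
\[
 T=\Oh\Big(\frac{p\Delta C}\gamma+\Big(1+\frac C\gamma\Big)\log(2C)\Big),
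\]
and $T=\Oh(\log(2C))$ whenever $\gamma\ge p\Delta C$.
\end{theorem}

\begin{proof}
Every node is described by $Ax\le b$ and integral bounds. So (C3) applies to $\ell_k$ as well as to a finite $U_k^+$, and $U_k^+-\ell_k\le1/(2\Delta^2)$ is equivalent to $U_k^+\le\ell_k$. The run is therefore also a run with tolerance $1/(2\Delta^2)$, and Theorem \ref{th:milp} applies.

We next bound $\kappa_g$. If $X=\varnothing$, then $\kappa_g=\delta$. Otherwise \eqref{eq:upper} and (C2) give
\[
 f_k\le z^*+\kw/2\le\flow+C+\kw/2\qquad\text{for all }k.
\]
An incumbent found by recovery at $x_k$ is at most $f_k+C$, by Lemma \ref{lem:lp}. Any other finite incumbent comes from Step 1 or (OR2). It is then at most $\min_{X(N)}f$, for a child $N$ of some $Z_k$ with $X(N)\neq\varnothing$. The point $x_k$ violates only one inequality of $N$, and by less than $1$. Hence (C1) gives $f(x_N)\le f_k+C$, and (C2) gives $\min_{X(N)}f\le f_k+2C$. Every finite incumbent is thus at most $\flow+3C+\kw/2$, which is the required bound.

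There are $2T$ nodes other than the root, and the root is branched before any restoration. A node is passed to the oracle at most once, since afterwards it is closed or is the next node to be branched. The asymptotic estimates follow from \eqref{eq:milp} and $p\Delta\le C$.
\end{proof}

One may take Hadamard's bound for $\Delta$. A slope $\gamma\ge p\Delta C$ can then be computed from the data, and $T$ is polynomial in the input length. By the scaling noted in Section \ref{sec:algorithm}, this is the algorithm of \cite{Dimou} with slope $1/2$ and with $c$, $\delta$ and $\omega$ divided by $2\gamma$.

\begin{remark}
In this setting (A3) can be met without the bounds on the integer variables that are assumed in \cite[Section 5]{Dimou}. By (C2), if $X(N)\ne\varnothing$, then $f$ has a minimizer on $X(N)$ within distance $n\Delta$ of $x_N$. Branch-and-bound on the part of $N$ inside that box is finite and yields (OR1) or (OR2). It may stop early with (OR3) if it meets an admissible fractional point.
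\end{remark}

\subsection{Sharpness}

Two examples show that neither the logarithm nor a condition on $\gamma$ can be removed from the last statement of Theorem \ref{th:exact}. Both use recovery with $\eps=0$ and branch on the most fractional variable, and neither calls the oracle.

\begin{example}
Fix an integer $a\ge\max\{3,1/\beta\}$, let $q=p$, and consider
\[
 \min\ \sum_{i=1}^pz_i\quad\text{s.t.}\quad ay_1\ge1,\qquad ay_i\ge y_{i-1}\ \ (2\le i\le p),\qquad z_i\ge y_i\ \ (1\le i\le p).
\]
The constraints project to $z_i\ge a^{-i}$, so each branch $z_i\le0$ is infeasible. After $k<p$ iterations there is one open node, and its solution has $z=(1,\dots,1,a^{-k-1},\dots,a^{-p})$. This point is admissible for every $\gamma$, because $f_k=\ell_k$ and $h_k=a^{-k-1}\le\beta h_i$ for $i<k$. Its rounding has last coordinate $0$ and is infeasible. Hence $T=p$. Each of the $2p$ rows has $1$-norm at most $a+1$, so we may take $\Delta=(a+1)^{2p}$. For fixed $\beta$ this gives $T=\Omega(\log(2C))$.
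\end{example}

\begin{example}\label{ex:exp}
Let $\gamma\le1$, fix an integer $a\ge2/\beta$, and let $H\ge2$ be an integer. With $p=3$ and $q=1$, consider
\begin{align*}
 \min\ z_1+y\quad\text{s.t.}\quad &a(z_1-z_2)=1-z_3,\qquad z_2\ge0,\qquad 0\le z_3\le1,\\
 &y\ge1-2z_3,\qquad y\ge H(2z_3-1).
\end{align*}
The unique root solution is $(1/(2a),0,1/2,0)$, so $h_0=1/2$ and we branch on $z_3$. The child $z_3=1$ has the feasible solution $(0,0,1,H)$ and gives $U=H$. In the child $z_3=0$ we have $z_1-z_2=1/a$, so it contains no point of $X$. Each further split leaves one nonempty child. The successive node solutions have $y=1$ and
\[
 z_1=\tfrac1a,\ \ 1,\ \ 1+\tfrac1a,\ \ 2,\ \ 2+\tfrac1a,\ \ \dots
\]
All of them satisfy $f_k=\ell_k$ and $h_k=1/a\le\beta h_0$. From one to the next, $g_k=H-f_k$ falls by at least $1/a\ge\gamma h_k$. They are therefore admitted as long as $z_1<H-1$, and $T=2H-2$. The input has length $\Oh(\log H)$.
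\end{example}

The filter built on $f$ behaves differently. The proof of \eqref{eq:gap} does not use \eqref{eq:filter}. So under the hypotheses of Theorem \ref{th:exact}, every $k<T$ has $h_k\ge\min\{1/(2p\Delta),\,1/(2\Delta^2(C+\kw))\}$ for this filter too. The strip count in Remark \ref{rem:f} then gives $T=\Oh(\log(2C))$ for every fixed $\gamma$. On Example \ref{ex:exp} this is $\Oh(\log H)$ outer iterations, against $2H-2$ for the filter built on $g$.

\section{Discussion}\label{sec:discussion}

Branch-and-filter with recovery finds an exact optimum after a number of iterations that does not depend on the tolerance, and on convex problems the violation profile determines how long the certificate can take. The results also give the comparison of filters asked for in \cite{Dimou}, as far as worst-case outer iterations are concerned. On a fixed MILP both filters are logarithmic in $1/\eps$. They can differ exponentially in the input length, and by a power of $1/\eps$ on convex problems whose value function lacks subgradients.

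These statements concern outer iterations only. A steeper filter admits fewer points and may pass more work to the oracle, so it need not reduce the running time. The runs in the second part of Theorem \ref{th:sharp} use objective cuts and particular node minimizers. They show that the upper bound is optimal under the stated hypotheses, while specific branching rules can do better, as Theorem \ref{th:exact} shows.

Two questions remain. One is the best constant in front of $\Phi(\eps)$, which we have only placed between $1/2$ and $\theta$. The other is the behavior of the method on unbounded convex sets outside (A1), such as epigraphs of strictly convex quadratic functions.

\end{document}
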